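# The Minimax Regret of Long- and Short-Term Portfolio Selection with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trading game of Uziel and El-Yaniv (2020). An investor paying commissions at rate $\gamma$ competes over $T$ days with $l$ long-term experts, who trade every $d$ days and may be overridden $k$ times by a short-term expert. We show that, in the commission model of that paper, the minimax regret is

$$\Theta\Big(k\ln\tfrac{T}{k+1}+(k+1)\ln l+\gamma\sqrt{(k+1)(T/d)\ln l}\Big)$$

whenever $l,d\ge2$, $\gamma\le1/4$, $T\ge3d(k+1)\log_2 l$, and there are at least three stocks. The previous bound had no factor $\gamma$ in its square-root term and assumed bounded price changes. Our algorithm needs neither that assumption nor the value of $k$. The lower bound rules out logarithmic regret in this model. For deterministic investors, including all deterministic wealth-weighted mixtures, the optimal last term is $\gamma^2T/d$.

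## 1 Introduction

In online portfolio selection (Cover, 1991), an investor repeatedly divides her wealth among stocks and is compared with the best strategy in a reference class. Commissions make frequent trading expensive, so it is natural to follow experts who trade rarely. Such experts, however, cannot react to events between their trading days.

Uziel and El-Yaniv (2020) addressed this difficulty by adding a short-term expert who may override the long-term ones. For their algorithm, LSPE, they state the expected regret bound

$$\frac{3k+1}{2}\ln T+(k+1)\log l+4\sqrt{\frac{(k+1)T\log l}{d}}+O(k)\tag{1}$$

against the best strategy with $k$ overrides. Here log-returns over $d$ days are normalized to be at most one.

The square-root term in (1) does not vanish with the commission rate, although without commissions a wealth-weighted mixture has logarithmic regret. One might therefore suspect that the term can be removed altogether. We show that it cannot, and that its correct coefficient is of order $\gamma$.

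We present the Randomly Endowed Portfolio Ensemble (REPE), a wealth-weighted mixture whose initial weights are random. Its regret is at most

$$k\ln\frac{T}{k+1}+(k+1)\ln l+\frac{2.6\,\gamma}{1-\gamma}\sqrt{\frac{(k+1)T\ln l}{d}}+O(k+1)$$

for all $k$ simultaneously and for arbitrary positive prices. At the rates used in the experiments of Uziel and El-Yaniv ($\gamma\le1\%$), the square-root term is more than 150 times smaller than in (1). We then prove that each of the three main terms is necessary, and that sublinear regret requires randomization.

## 2 Online Portfolio Selection

There are $n$ stocks and $T$ days, numbered $0,\dots,T-1$. A *portfolio* is a probability vector in $\mathbb R^n$. On day $t$ the learner chooses a portfolio $\mathbf b_t$ and then observes the vector $\mathbf X_t\in(0,\infty)^n$ of relative prices. Her wealth is multiplied by $\langle\mathbf b_t,\mathbf X_t\rangle$.

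For a nonnegative vector $\mathbf h$, let $|\mathbf h|$ be the sum of its entries, and let $[\mathbf h]=\mathbf h/|\mathbf h|$ when $\mathbf h\neq0$. The symbols $\odot$ and $\wedge$ denote the coordinatewise product and minimum. Inequalities between vectors are also coordinatewise. At the end of day $t$, the learner's portfolio has drifted to $\hat{\mathbf b}_t=[\mathbf b_t\odot\mathbf X_t]$.

### 2.1 Introducing Transaction Costs

We use the commission model of Uziel and El-Yaniv (2020); see also Borodin and El-Yaniv (2005, Sec. 14.5.4). The *turnover* of a trade from $\mathbf a$ to $\mathbf b$ is

$$D(\mathbf a,\mathbf b)=\tfrac12\|\mathbf a-\mathbf b\|_1=1-|\mathbf a\wedge\mathbf b|.$$

The trade multiplies wealth by $1-\gamma D(\mathbf a,\mathbf b)$, where $0<\gamma<1$. A sequence $\mathbf B=(\mathbf b_t)$ therefore ends with wealth

$$R^\gamma(\mathbf B)=\prod_{t=0}^{T-1}(1-\gamma\tau_t)\langle\mathbf b_t,\mathbf X_t\rangle,\qquad \tau_t=D(\hat{\mathbf b}_{t-1},\mathbf b_t).\tag{2}$$

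We set $\tau_0=0$, since a common charge for the initial purchase cancels in the regret. Throughout,

$$\lambda=\frac{\gamma}{1-\gamma}.$$

The function $x\mapsto\ln(1-\gamma x)$ is decreasing and $\lambda$-Lipschitz on $[0,1]$.

## 3 Related Work and Contributions

Logarithmic regret under commissions goes back to Blum and Kalai (1999). The argument uses a *pooling property*: an investor who divides her money among several strategies earns at least the weighted average of their wealths. This holds if the strategies are kept in separate accounts, or if commissions are computed on the amounts actually exchanged. Whenever it holds, a standard mixture has logarithmic regret.

Singer (1998) obtained a bound of order $(k+1)\log(nT)$ for switching among single stocks, including under model (2). Every turnover of such a comparator is $0$ or $1$, and the loss identified in this paper vanishes in that case. Kozat and Singer (2009) developed switching mixtures further. Uziel and El-Yaniv (2016) gave a logarithmic bound for portfolio ensembles, but for a regularized loss that serves as a proxy for (2).

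For general experts, the pooling property fails in model (2), as Section 5 shows. The proof of (1) uses it, in the form of an identity, to aggregate transition paths. We do not rely on that step, and we make no claim about the actual regret of LSPE. In a closely related model, Xie et al. (2026) prove a $\ln l$ bound for separate accounts and observe that a single pooled fund deviates from those accounts by commission-dependent terms. They do not bound the accumulated deviation.

Another approach treats commissions as switching costs added to bounded losses (Kalai and Vempala, 2005; Geulen et al., 2010). Daniely and Mansour (2019) obtained tracking guarantees in that setting, and Liu and Hsieh (2026) analyzed Fixed Share with turnover costs. In these tracking bounds, the square-root term scales with the range of the losses and contains a logarithm of the horizon. Without switching costs, that logarithm is known to be removable (Pasteris et al., 2024).

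We contribute an upper bound whose square-root term scales with the commission rate alone and contains no logarithm of the horizon, together with a matching lower bound. Several tools are borrowed:

- The sharing step adapts those of Herbster and Warmuth (1998) and Singer (1998).
- Random initial scores are due to Hannan (1957) and Kalai and Vempala (2005). Analyzing them by integration by parts follows the smoothing viewpoint of Abernethy et al. (2014).
- The lower bounds use runs of random signs, as in Ben-David et al. (2009), and horse-race markets, as in Ordentlich and Cover (1998).

To our knowledge, the new ingredients are inequality (3), which bounds the loss from pooling, the use of random endowments to control that loss, and the three-stock market that makes the loss unavoidable.

## 4 Long- and Short-Term Predictions

**The framework.** Fix $d\ge2$ and $l\ge2$. Day $t$ is *scheduled* if $d$ divides $t$. Before trading on a scheduled day, the learner sees the long-term portfolios $\mathbf b^L_{1,t},\dots,\mathbf b^L_{l,t}$. On any other day she sees the short-term portfolio $\mathbf b^S_t$. An *input* consists of all prices and all expert portfolios. It is fixed independently of the learner's random choices.

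A *path* specifies an initial long-term expert, a set of unscheduled *transition days*, and a long-term expert to follow after each transition. It trades as follows:

- On a scheduled day, it rebalances to the portfolio of its current expert.
- On a transition day $t$, it rebalances to $\mathbf b_t^S$.
- On all other days, it does not trade.

Let $R_k^*$ be the largest wealth (2) of a path with at most $k$ transitions, and define

$$\mathbf{Regret}(\mathbf B,k,T)=\ln R_k^*-\mathbb E\ln R^\gamma(\mathbf B).$$

If each transition's commission is assigned to the period that it closes, a path's wealth factors over the periods between transitions. Maximizing over paths thus selects the best long-term expert in each period, as in the benchmark of (1). Like LSPE, our algorithm plays convex combinations of the paths' portfolios. Our lower bounds allow the learner to play any portfolio on any day.

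**The algorithm.** REPE has an inner and an outer level. Inner copy $j$ is tuned for about $4^j$ periods. It keeps one virtual holdings vector $\mathbf h_{j,i}$ for each long-term expert and combines these vectors with random multipliers. The outer level combines the copies in a similar way. All randomness is drawn before the first day.

---

**Algorithm 1: REPE**

**Parameters:** $T,d,\gamma$. Put $N=T/d$ and $m=1+\lambda\sqrt N/2$. For $j=0,\dots,\lfloor\log_4T\rfloor$, put

$$\rho_j=\frac{4^j}{T},\qquad M_j=\lambda\sqrt{\frac{N\ln(l+1)}{8\cdot4^j}},\qquad \epsilon_j=\frac{\rho_je^{-M_j}}{l}.$$

**Initialize:** Independently draw each $Z_{j,i}\in[0,M_j]$ with density proportional to $(l+1)^{-z/M_j}$, and each $Y_j$ from the exponential distribution with mean $m/2$. Set $\mathbf h_{j,i}=\mathbf b^L_{i,0}$ and $w_j=2^{-m(j+1)}e^{Y_j}$.

**For** $t=0,\dots,T-1$:

1. If $t$ is scheduled, set
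$$\mathbf h_{j,i}\leftarrow|\mathbf h_{j,i}|\big(1-\gamma D([\mathbf h_{j,i}],\mathbf b^L_{i,t})\big)\mathbf b^L_{i,t}.$$
Otherwise, simultaneously for all $i$, set
$$\mathbf h_{j,i}\leftarrow\mathbf h_{j,i}+\epsilon_j\big(\max_{i'}|\mathbf h_{j,i'}|\big)\mathbf b^S_t.$$
2. Let $\mathbf u_{j,t}=\big[\sum_ie^{Z_{j,i}}\mathbf h_{j,i}\big]$ and $\tau_{j,t}=D(\hat{\mathbf u}_{j,t-1},\mathbf u_{j,t})$, with $\tau_{j,0}=0$.
3. Multiply $w_j$ by $1-\gamma\tau_{j,t}$ if $t$ is scheduled, and by $1/(1+\lambda\tau_{j,t})$ otherwise.
4. Play $\mathbf b_t=\big[\sum_jw_j\mathbf u_{j,t}\big]$.
5. Observe $\mathbf X_t$. Set $\mathbf h_{j,i}\leftarrow\mathbf h_{j,i}\odot\mathbf X_t$ and $w_j\leftarrow w_j\langle\mathbf u_{j,t},\mathbf X_t\rangle$.

---

The *deterministic variant* takes $M_j=Z_{j,i}=Y_j=0$ and $m=1$.

**Theoretical guarantee.** The following bound requires no upper or lower limit on the positive relative prices.

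**Theorem 1.** *For every $0<\gamma<1$, every input, and every $0\le k<T$,*

$$\mathbf{Regret}(\mathbf B_{\rm REPE},k,T)\le k\ln\frac T{k+1}+(k+1)\ln l+2.6\,\lambda\sqrt{\frac{(k+1)T\ln l}{d}}+(3+2\lambda)(k+1).$$

*The deterministic variant satisfies the same bound with the third term replaced by $\lambda^2T/(4d)$.*

*Proof.* We first show that pooling is cheap when one account holds most of the wealth. We then show that random endowments make this situation likely on every day. Finally, we apply these two facts to the inner and outer levels.

**The cost of pooling.** Consider accounts with wealth shares $p=(p_1,\dots,p_r)$. Account $i$ trades from $\mathbf a_i$ to $\mathbf b_i$ with turnover $\tau_i$, and its wealth is multiplied by some $c_i\in(0,1]$. Put

$$\bar c=\sum_ip_ic_i,\qquad p_i'=\frac{p_ic_i}{\bar c},\qquad G(p)=\sum_ip_i(1-p_i).$$

The pooled portfolio moves from $\mathbf a=\sum_ip_i\mathbf a_i$ to $\mathbf b=\sum_ip'_i\mathbf b_i$. Let $\tau=D(\mathbf a,\mathbf b)$. We claim that

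$$c_i=1-\gamma\tau_i\ \text{ for all }i\quad\Longrightarrow\quad\ln(1-\gamma\tau)\ge\ln\bar c-\frac{\lambda^2}{8}G(p),\tag{3}$$

$$c_i=\frac1{1+\lambda\tau_i}\ \text{ for all }i\quad\Longrightarrow\quad1-\gamma\tau\ge\bar c.\tag{4}$$

The vector $\sum_i\min(p_i,p_i')(\mathbf a_i\wedge\mathbf b_i)$ lies below both $\mathbf a$ and $\mathbf b$. Hence

$$1-\tau\ge\sum_i\min(p_i,p'_i)(1-\tau_i).\tag{5}$$

For (3), let $\bar\tau=\sum_ip_i\tau_i$. Then $\bar c=1-\gamma\bar\tau\ge1-\gamma$ and $p_i-p_i'=\gamma p_i(\tau_i-\bar\tau)/\bar c$. By (5) and convexity of the positive part,

$$\tau-\bar\tau\le\sum_i(p_i-p_i')_+(1-\tau_i)\le\lambda\sum_{i,i'}p_ip_{i'}(\tau_i-\tau_{i'})_+(1-\tau_i).$$

Each unordered pair of distinct indices contributes at most once, and $(\tau_i-\tau_{i'})_+(1-\tau_i)\le\tau_i(1-\tau_i)\le1/4$. Since $\sum_{i<i'}p_ip_{i'}=G(p)/2$, we obtain $\tau-\bar\tau\le\lambda G(p)/8$. Monotonicity and the Lipschitz property of $\ln(1-\gamma x)$ give (3).

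For (4), note that $\min(p_i,p'_i)\ge p_ic_i$ and $1-\gamma=c_i(1-\gamma+\gamma\tau_i)$. By (5),

$$1-\gamma\tau=1-\gamma+\gamma(1-\tau)\ge\sum_ip_i\big(1-\gamma+\gamma c_i(1-\tau_i)\big)=\sum_ip_ic_i.$$

**The effect of random endowments.** Fix $v_1,\dots,v_r>0$. Let $Z_1,\dots,Z_r$ be independent, with density

$$f(z)=\frac{\eta e^{-\eta z}}{1-e^{-\eta M}}\quad\text{on }[0,M].$$

Let $p_i$ be proportional to $v_ie^{Z_i}$, so that $\partial p_i/\partial Z_i=p_i(1-p_i)$. Holding the other variables fixed and integrating by parts in $Z_i$,

$$\int_0^Mp_i(1-p_i)f\,dz=\big[p_if\big]_0^M+\eta\int_0^Mp_if\,dz\le f(M)+\eta\int_0^Mp_if\,dz.$$

Taking expectations and summing over $i$ gives

$$\mathbb E\,G(p)\le\eta+\frac{r\eta}{e^{\eta M}-1}.\tag{6}$$

For untruncated exponential variables, the same calculation gives $\mathbb E\,G(p)\le\eta$. Neither bound depends on the $v_i$. This is why the size of the price changes does not enter the theorem.

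**Regret bound for an inner copy.** Fix a copy, drop the index $j$, and let $\mathbf U=(\mathbf u_t)$ be its portfolios. Its vectors $\mathbf h_i$ depend only on the input.

Fix a path, and let $\mathbf g$ be its current wealth times its current portfolio. We claim that, if the path has made $s$ transitions and now follows expert $i$, then

$$\mathbf h_i\ge\epsilon^s\mathbf g.\tag{7}$$

Equality holds initially. Price changes preserve (7), and so do unscheduled days without a transition. On a transition to expert $i'$, the updated $\mathbf h_{i'}$ is at least $\epsilon|\mathbf h_i|\mathbf b_t^S\ge\epsilon^{s+1}|\mathbf g|\mathbf b_t^S$, while the updated $\mathbf g$ is at most $|\mathbf g|\mathbf b_t^S$. On a scheduled day, both $\mathbf h_i$ and $\mathbf g$ undergo the map

$$\mathbf h\mapsto\Big((1-\gamma)|\mathbf h|+\gamma\,\big|\mathbf h\wedge(|\mathbf h|\mathbf b^L_{i,t})\big|\Big)\mathbf b^L_{i,t},$$

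which is monotone and positively homogeneous. This proves (7).

Let $\mathbf H=\sum_ie^{Z_i}\mathbf h_i$ and $\Phi=\ln|\mathbf H|$. Since $0\le Z_i\le M$ and $\epsilon\le1$, we have

$$\Phi_{\rm start}\le M+\ln l,\qquad\Phi_{\rm end}\ge\ln R_k^*+k\ln\epsilon.$$

We compare the increments of $\Phi$ with those of the log-wealth of $\mathbf U$.

- A price change adds $\ln\langle\mathbf u_t,\mathbf X_t\rangle$ to both, and leaves $[\mathbf H]=\hat{\mathbf u}_t$.
- On an unscheduled day, the mass added to $\mathbf H$ is at most $\epsilon le^M\max_i|\mathbf h_i|\le\rho|\mathbf H|$. Thus $\Phi$ rises by at most $\rho$. The turnover of $\mathbf U$ is also at most $\rho$, so its log-wealth falls by at most $\lambda\rho$.
- On a scheduled day $t\ge1$, inequality (3) applies with $p_i\propto e^{Z_i}|\mathbf h_i|$, and $\Phi$ changes by $\ln\bar c$. Applying (6) with $r=l$ and $\eta=\ln(l+1)/M$ gives $\mathbb E\,G(p)\le2\ln(l+1)/M$.

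There are at most $N$ scheduled days with $t\ge1$. Summing the increments and substituting the value of $\epsilon$,

$$\ln R_k^*-\mathbb E\ln R^\gamma(\mathbf U)\le(k+1)(M+\ln l)+k\ln\frac1\rho+(1+\lambda)\rho T+\frac{\lambda^2N\ln(l+1)}{4M}.\tag{8}$$

**Regret bound for the outer level.** Condition on all the $Z_{j,i}$, which fixes every sequence $\mathbf U_j$. At any time, $w_j$ is then $e^{Y_j}$ times a fixed number. The normalized outer weights therefore satisfy $\mathbb E\,G\le2/m$.

A price change adds the same amount to $\ln\sum_jw_j$ and to the learner's log-wealth. Applying (3) on scheduled days and (4) on the other days yields

$$\mathbb E\ln R^\gamma(\mathbf B_{\rm REPE})\ge\mathbb E\ln\sum_jw_j^{\rm end}-\mathbb E\ln\sum_jw_j^{\rm start}-\frac{\lambda^2N}{4m}.\tag{9}$$

We have $(1-\gamma\tau)(1+\lambda\tau)=1+\gamma\lambda\tau(1-\tau)\le e^{\gamma\lambda\tau}$, and $\tau_{j,t}\le\rho_j$ on unscheduled days. So for every $j$,

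$$\ln w_j^{\rm end}\ge Y_j-m(j+1)\ln2+\ln R^\gamma(\mathbf U_j)-\gamma\lambda\rho_jT.$$

Since $m\ge1$ and $\mathbb Ee^{Y_j/m}=2$, subadditivity of $x^{1/m}$ and Jensen's inequality give

$$\mathbb E\ln\sum_jw_j^{\rm start}\le m\,\mathbb E\ln\sum_j2^{-(j+1)}e^{Y_j/m}\le m\ln2.$$

Now choose $j$ with $4^j\le k+1<4^{j+1}$. Substitute the last two bounds into (9), use $\mathbb EY_j=m/2$, and average over the $Z_{j,i}$. Because $(j+2)\ln2-\frac12\le2^j\le\sqrt{k+1}$,

$$\begin{aligned}\mathbb E\ln R^\gamma(\mathbf U_j)-\mathbb E\ln R^\gamma(\mathbf B_{\rm REPE})&\le m\Big((j+2)\ln2-\tfrac12\Big)+\frac{\lambda^2N}{4m}+\gamma\lambda4^j\\&\le\sqrt{k+1}+\lambda\sqrt{(k+1)N}+\lambda(k+1).\end{aligned}\tag{10}$$

It remains to add (8) and (10). Put $x=(k+1)/(2\cdot4^j)\in[\frac12,2]$. The two terms of (8) that involve $M_j$ sum to

$$\frac{\sqrt x+1/\sqrt x}{2}\,\lambda\sqrt{(k+1)N\ln(l+1)}\le1.061\,\lambda\sqrt{(k+1)N\ln(l+1)}.$$

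For $l\ge2$ we have $1.061\sqrt{\ln(l+1)}+1\le2.6\sqrt{\ln l}$, which gives the square-root term of the theorem. The other terms follow from

$$k\ln\frac1{\rho_j}\le k\ln\frac T{k+1}+k\ln4,\qquad\rho_jT\le k+1,\qquad k\ln4+\sqrt{k+1}\le2(k+1).$$

For the deterministic variant, use $G\le1$ in place of (6). Each level then loses at most $\lambda^2N/8$ through (3), and the initial outer weights cost at most $(j+1)\ln2\le\sqrt{k+1}$. The rest of the argument is unchanged. $\square$

**Computational complexity.** REPE stores $l(1+\lfloor\log_4T\rfloor)$ holdings vectors and uses $O(l\,n\log T)$ arithmetic operations per day. The daily cost of LSPE grows linearly with the number of elapsed days. The saving comes from (7), which lets one vector represent all paths that currently follow the same expert.

**Choosing $d$.** Suppose that there are $r\ge2$ candidate values of $d$, each with its own experts. Run REPE for each value. Treat these $r$ strategies as the long-term experts of one further inner copy, with fresh randomness, every day scheduled, and $M=\frac\lambda2\sqrt{T\ln(r+1)}$.

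**Theorem 2.** *For every candidate $d$ and every $0\le k<T$, the regret of the combined strategy is at most the bound of Theorem 1 plus $\ln r+\lambda\sqrt{T\ln(r+1)}$.*

*Proof.* Condition on the $r$ strategies and repeat the proof of (8) with $k=0$, $l=r$ and $N=T$. The terms involving $\rho$ are absent because there are no unscheduled days. Then apply Theorem 1. $\square$

For fixed $l$ and $r$, this bound is $O\big((k+1)\ln T+\lambda\sqrt{(k+1)T}\big)$. The corresponding bound of Uziel and El-Yaniv (2020, Theorem 2) is $O(k\sqrt T)$.

## 5 Lower Bounds

Put $\beta=\lfloor\log_2l\rfloor$ and $Q=(k+1)\beta$.

**Theorem 3.** *Let $0<\gamma\le1/4$, $n\ge3$, $l,d\ge2$, $k\ge0$, and $T\ge3dQ$.*

*(a) For every randomized learner, there is an input with relative prices in $[1-3\gamma,1+2\gamma]$ on which*
$$\mathbf{Regret}(\mathbf B,k,T)\ge\frac\gamma{14}\sqrt{\frac{QT}d}.$$

*(b) For every deterministic learner, there is an input with relative prices in the same range on which*
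$$\mathbf{Regret}(\mathbf B,k,T)\ge\frac{\gamma^2T}{256\,d}.$$

*(c) For every randomized learner, the supremum of the regret over all inputs is at least*
$$\max\Big\{Q\ln\frac32,\ k\ln\frac{3T}{8(k+1)}\Big\}.$$

*Proof.* For (a) and (b), we construct a market with two trading plans. Hedging between the plans loses at least as much in commissions as it gains from diversification. Part (c) is a counting argument.

**The market.** A *block* consists of $d$ consecutive days beginning with a scheduled day. A *cycle* consists of three blocks. The market starts with a number of consecutive cycles, fixed in advance.

Stocks 1 and 2 are *live* during the first two blocks of each cycle. Stock 3 is the only live stock during the third block, and also after the last cycle. Let

$$\delta=\gamma/4\le1/16,\qquad\mu=1-\gamma/2.$$

Each cycle has a sign $\sigma\in\{-1,1\}$. Live stocks have relative price 1, except on two days of each cycle:

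| Day | Stock 1 | Stock 2 |
|---|---|---|
| Last day of block 1 | $e^{\sigma\delta}$ | $e^{-\sigma\delta}/\mu^2$ |
| First day of block 2 | $1$ | $1-\gamma$ |

On every day, each stock that is not live has relative price $1-2\lambda$ times the smallest live relative price. Since $(1-2\lambda)(1-\gamma)=1-3\gamma$ and $e^\delta/\mu^2\le1/(1-5\gamma/4)\le1+2\gamma$, all relative prices lie in the stated range.

**Reduction to live stocks.** Suppose that $\mathbf b_t$ puts mass $\nu_t$ outside the live set. Let $\mathbf b'_t$ be its normalized restriction to that set, or any fixed live portfolio if $\nu_t=1$. The live sets are known in advance, so $\mathbf B'=(\mathbf b'_t)$ is an online strategy. By the choice of prices,

$$\ln\langle\mathbf b'_t,\mathbf X_t\rangle\ge\ln\langle\mathbf b_t,\mathbf X_t\rangle+2\lambda\nu_t,\qquad D(\mathbf b_t,\mathbf b'_t)=\nu_t,\qquad D(\hat{\mathbf b}_t,\hat{\mathbf b}'_t)\le\nu_t.$$

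The triangle inequality gives $\tau'_t\le\tau_t+\nu_{t-1}+\nu_t$. The extra commissions thus reduce log-wealth by at most $2\lambda\sum_t\nu_t$, and $R^\gamma(\mathbf B')\ge R^\gamma(\mathbf B)$.

We may therefore assume that the learner holds only live stocks. Every such strategy pays a factor $1-\gamma$ whenever the live set changes. These compulsory factors cancel in the regret, and we omit them below.

**Wealth over one cycle.** Define two plans, both of which trade only on scheduled days and hold stock 3 in block 3.

- Plan $+1$ holds stock 1 in blocks 1 and 2. Its wealth factor is $e^{\sigma\delta}$.
- Plan $-1$ holds stock 2 in block 1, and rebalances to equal weights on stocks 1 and 2 at the start of block 2. Its factor is $(e^{-\sigma\delta}/\mu^2)\cdot\mu\cdot\mu=e^{-\sigma\delta}$.

Suppose that the learner puts weight $q$ on stock 2 on the last day of block 1. She chooses $q$ before seeing $\sigma$. Put

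$$A=(1-q)e^{\sigma\delta},\qquad C=qe^{-\sigma\delta}.$$

Her return that day is $A+C/\mu^2$, and her weight on stock 2 drifts to $y=(C/\mu^2)/(A+C/\mu^2)$. If she changes this weight to $z$ on the next day, her factor for that day is

$$(1-\gamma|y-z|)(1-\gamma z)\le(1-\gamma y+\gamma z)(1-\gamma z)\le(1-\gamma y/2)^2,$$

by the inequality of arithmetic and geometric means. All her other factors in the cycle are at most 1. Since $1-\gamma y/2=(A+C/\mu)/(A+C/\mu^2)$, her factor over the cycle is at most

$$F_\sigma(q)=\frac{(A+C/\mu)^2}{A+C/\mu^2}=A+C-\frac{\gamma^2}{4}\cdot\frac{AC}{\mu^2A+C}.\tag{11}$$

Here $A+C$ is the weighted average of the two plans' factors. So (11) shows that the pooling property fails whenever $0<q<1$, however the learner subsequently trades.

Let $\theta=|1-2q|$. We have $4AC=1-\theta^2$ and $\mu^2A+C\le A+C\le e^\delta$. Using $\ln(1-x)\le-x$ and $e^{-2\delta}\ge7/8$ in (11),

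$$\ln F_\sigma(q)\le\ln\big(\cosh\delta+\sigma(1-2q)\sinh\delta\big)-\tfrac78\delta^2(1-\theta^2).\tag{12}$$

The average of the first term over the two signs is

$$\tfrac12\ln\big(1+(1-\theta^2)\sinh^2\delta\big)\le\tfrac12(1-\theta^2)\sinh^2\delta\le\tfrac78\delta^2(1-\theta^2).$$

Its minimum over the two signs is at most $\ln\cosh\delta-\theta\tanh\delta\le\frac12\delta^2-\frac78\delta^2\theta^2$, because $\tanh\delta\ge\delta^2$ for $\delta\le1/16$. Consequently, for every $q$,

$$\tfrac12\sum_{\sigma=\pm1}\ln F_\sigma(q)\le0,\qquad\min_{\sigma=\pm1}\ln F_\sigma(q)\le-\tfrac38\delta^2.\tag{13}$$

**Randomized learners.** Let $r=\lfloor T/(3dQ)\rfloor\ge T/(6dQ)$. Use $Qr$ cycles with independent uniform signs. Divide them into $k+1$ groups, each consisting of $\beta$ runs of $r$ cycles.

Index $2^\beta$ long-term experts by strings $s\in\{-1,1\}^\beta$, and let any remaining experts be duplicates. In the $a$-th run of each group, expert $s$ follows plan $s_a$. The short-term expert always recommends the lowest-numbered live stock.

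A path can change its expert at no cost on the last day of a group, since that day is unscheduled and everyone holds stock 3. With $k$ transitions, it can therefore follow the better plan in every run. Khintchine's inequality, with the constant of Szarek (1976), states that $\mathbb E|\sigma_1+\dots+\sigma_r|\ge\sqrt{r/2}$ for independent uniform signs. Hence the best path has expected log-wealth at least

$$Q\delta\sqrt{r/2}\ge\frac{\gamma}{4\sqrt{12}}\sqrt{\frac{QT}d}\ge\frac\gamma{14}\sqrt{\frac{QT}d}.$$

In each cycle, $q$ is independent of that cycle's sign. By the first inequality in (13), the learner's expected log-wealth is at most zero. Some fixed sign sequence therefore satisfies (a).

**Deterministic learners.** Use $\lfloor T/(3d)\rfloor\ge T/(6d)$ cycles. One expert always follows plan $+1$, and the others always follow plan $-1$. The log-wealths of the two plans sum to zero, so the better one is nonnegative.

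In each cycle, choose the sign that attains the minimum in (13). Since the learner is deterministic, this defines a fixed input. Her regret on it is at least

$$\frac38\delta^2\cdot\frac{T}{6d}=\frac{\gamma^2T}{256\,d}.$$

This proves (b).

**The logarithmic terms.** Fix $0<\varepsilon<1$. Given $\omega\in\{1,2\}^T$, let the *winner* $\omega_t$ have relative price 1 on day $t$, and let all other stocks have relative price $\varepsilon$. Suppose that the advice on each day depends only on earlier winners.

For any portfolio, the returns under the two possible winners sum to at most $1+\varepsilon$. By induction, the learner's wealth, summed over all $\omega$, is at most $(1+\varepsilon)^T$ for each outcome of her random choices. By Jensen's inequality, every nonempty family $\Omega$ of winner sequences contains one on which

$$\mathbb E\ln R^\gamma(\mathbf B)\le T\ln(1+\varepsilon)-\ln|\Omega|.\tag{14}$$

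We apply (14) to two families and let $\varepsilon\to0$.

For the first family, the winner is constant within each block, is arbitrary in the first $Q$ blocks, and does not change afterwards. Thus $|\Omega|=2^Q$. Divide these blocks into $k+1$ groups of $\beta$. Expert $s\in\{1,2\}^\beta$ recommends stock $s_a$ in the $a$-th block of each group. All short-term advice, and all later long-term advice, recommends the previous day's winner. For each sequence in $\Omega$, some path with transitions at the ends of the first $k$ groups always holds the winner. Its wealth is at least $(1-\gamma)^Q$. The supremum of the regret is therefore at least $Q\ln(2(1-\gamma))\ge Q\ln\frac32$.

For the second family, assume $k\ge1$, as there is nothing to prove otherwise. The winner starts as stock 1 and changes on exactly $k$ days, all unscheduled. The long-term experts recommend stock 1 initially and the previous day's winner afterwards. The short-term expert recommends whichever of stocks 1 and 2 lost on the previous day. Some path with $k$ transitions always holds the winner and has wealth $(1-\gamma)^k$. There are $T'\ge(T-1)/2\ge k$ unscheduled days, so

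$$|\Omega|=\binom{T'}k\ge\Big(\frac{T-1}{2k}\Big)^k\ge\Big(\frac T{2(k+1)}\Big)^k.$$

Together with (14) and $1-\gamma\ge3/4$, this proves (c). $\square$

**Corollary 4.** *Under the assumptions of Theorem 3, the minimax regret of randomized learners is*

$$\Theta\left(k\ln\frac T{k+1}+(k+1)\ln l+\gamma\sqrt{\frac{(k+1)T\ln l}d}\right),$$

*and that of deterministic learners is*

$$\Theta\left(k\ln\frac T{k+1}+(k+1)\ln l+\frac{\gamma^2T}d\right).$$

*The implied constants are absolute.*

*Proof.* We have $\lambda\le4\gamma/3$, $k+1\le Q$, $(k+1)\ln l\le2Q$, and $k\ln\frac T{k+1}\le k\ln\frac{3T}{8(k+1)}+Q$. Each upper bound in Theorem 1 is therefore at most a constant times the largest applicable lower bound in Theorem 3. $\square$

## 6 Conclusions

We determined the minimax regret of the long- and short-term trading game up to absolute constants. Price changes of any size contribute only logarithmic terms. The square-root term comes entirely from the commission formula (2), under which pooling can lose a fraction of order $\gamma^2$ on each scheduled day. Random endowments reduce the accumulated loss to the optimal order.

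The lower bounds in Theorem 3(a) and (b) are specific to this formula and do not apply to models with the pooling property. Three questions remain open: the sharp constant in the square-root term, the rate for markets with only two stocks, and whether the same guarantee is attainable without knowing $T$. We have not evaluated REPE on market data.

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35(3):193–205, 1999.

A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 2005.

T.M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. In *ALT*, 2019. arXiv:1904.03602.

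S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, pages 132–143, 2010.

J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.

M. Herbster and M.K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

S.S. Kozat and A.C. Singer. Switching strategies for sequential decision problems with multiplicative loss with application to portfolios. *IEEE Transactions on Signal Processing*, 57(6):2192–2208, 2009.

Y.-C. Liu and C.-H. Hsieh. Cost-sensitive online window size selection for portfolio management. arXiv:2609.29887, 2026.

E. Ordentlich and T.M. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 23(4):960–982, 1998.

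S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. In *NeurIPS*, 2024.

Y. Singer. Switching portfolios. In *UAI*, 1998. arXiv:1301.7413.

S.J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.

G. Uziel and R. El-Yaniv. Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.

G. Uziel and R. El-Yaniv. Long-and short-term forecasting for portfolio selection with transaction costs. In *AISTATS*, PMLR 108:100–110, 2020.

G.C. Xie, A.Q. Lin, and W.K. Ching. Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552, 2026.
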